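# An Equation for Language Change

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

This paper asks what becomes of a language after a society has agreed on it.

In the model of [Cucker, Smale, and Zhou 2004] a language is a function from meanings to signals, taken from a convex class $\mathcal F$. In each generation every one of $k$ agents hears $m$ examples from the society and adopts the language in $\mathcal F$ that fits them best. Cucker, Smale and Zhou prove that the agents approach a common language. Their theorem covers $O(\ln m)$ generations, and the language reached is a weighted average of the initial ones. Thus it explains agreement, but not change. Their remarks point to what is missing. One does not know the long-run behavior for a fixed sample size. Nothing ensures that the common language is rich enough to communicate anything. And convexity replaces words by probabilities of words, with no mechanism in the dynamic for getting words back.

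We address these three questions for the class underlying their first example, the monotone languages on a one-dimensional scale. The small errors of learning add up to a deterministic motion, which we identify. Let $v(y)$ be the variance of what is heard when the signal $y\in[0,1]$ is intended. Informally, we prove the following (the precise statements are Theorems 1 and 2 and Proposition 5).

**Main Result.** *Let the society be weakly irreducible and let $m\to\infty$. At generation $\tau m^{2/3}$ all agents speak one deterministic language. The distribution $p$ of its signals solves the fast diffusion equation*
$$\partial_\tau p=\kappa\,\partial_y^2\big(v^{2/3}p^{1/3}\big).$$
*The society affects this equation only through $\kappa$, and $0.664<\kappa<0.997$ for every society. If $v>0$, every initial language evolves to the one with $p$ proportional to $v^{-2}$. If signals are probabilities of using finitely many words, every initial language becomes categorical, with sharp boundaries between words, within $1.13\,m^{2/3}$ generations.*

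The agents are never rewarded for being understood. Yet with additive noise they turn even a constant language into the code of maximal entropy. These are statements about an idealized model, and we make no empirical claim.

We mention the closest earlier work. For Bayesian learners who sample from their posterior, iterated learning converges to the prior [Griffiths and Kalish 2007], unless the sample size grows [Chazelle and Wang 2016]. Simulations and experiments suggest that learning alone favors simple languages and that informative ones require communication [Kirby, Tamariz, Cornish, and Smith 2015; Carlsson, Dubhashi, and Regier 2023]. Categories emerge in simulated games with feedback [Puglisi, Baronchelli, and Loreto 2008]. The same kind of recursion is studied in machine learning as model collapse [Shumailov et al. 2024], also on networks [Wu, Zhou, and Su 2026].

One generation of our dynamic is an isotonic regression. For a smooth teacher, its error, its bias and the gap below its convex minorant are well understood [Brunk 1970; Durot and Tocquet 2003; Dai, Song, Barber, and Raskutti 2020]. That theory cannot be iterated, because after one generation the teacher is a staircase whose steps are as large as the learner's error. We know of no earlier scaling limit for the iteration. Our proof follows the plan of [Barles and Souganidis 1991] for monotone schemes. The nearest model for it is the work of [Calder and Smart 2020] on convex hull peeling, where a random process started from a parabola also supplies the constant in a limiting equation.

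## 2 Monotone languages

Let $X=[0,1]$ be the space of meanings, with a probability measure $\rho_X$ that has full support and no atoms.

**Definition 1** A *language* is a non-decreasing function $f:X\to[0,1]$. The set of languages is denoted by $\mathcal F$, and $d$ is the distance in $L^2(\rho_X)$.

**Definition 2** A *channel* is a measurable family of probability measures $\mathcal K(y,\cdot)$ on $\mathbb R$, $y\in[0,1]$, such that

(1) $\mathcal K(y,\cdot)$ has mean $y$;

(2) its variance $v(y)$ is a Lipschitz function of $y$;

(3) each of its moments is bounded uniformly in $y$.

A speaker of $f$ expresses the meaning $x$ by a signal drawn from $\mathcal K(f(x),\cdot)$.

**Example 1** (Graded signals.) The signal is a pitch or a formant frequency, heard with an additive centered error whose law is fixed, for instance Gaussian. Then $v$ is a positive constant.

**Example 2** (Words.) Words sit at points $0=\omega_0<\dots<\omega_l=1$. For $y\in[\omega_{j-1},\omega_j]$ the speaker says $\omega_{j-1}$ or $\omega_j$, with the probabilities that give mean $y$. Then $v(y)=(y-\omega_{j-1})(\omega_j-y)$. With $l=2$ this is the setting of `white`, `grey` and `black` in Example 1 of [Cucker, Smale, and Zhou 2004].

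**Remark 1** The distribution function of $\rho_X$ is an increasing homeomorphism of $X$ which carries $\rho_X$ to Lebesgue measure. In all proofs we therefore take $\rho_X$ to be Lebesgue measure.

## 3 A learning dynamic

A society of $k$ agents is given by a stochastic matrix $\Lambda=(\lambda_{ij})$. We assume that it is *weakly irreducible*: 1 is a simple eigenvalue and all other eigenvalues have modulus less than 1. Then there are a probability vector $\pi$ with $\pi\Lambda=\pi$ and constants $C$ and $0<\alpha<1$ such that
$$|(\Lambda^t)_{ij}-\pi_j|\le C\alpha^t.\tag{1}$$
A bar denotes averaging over teachers, as in $\bar f^i=\sum_j\lambda_{ij}f^j$.

Let $f^i_t$ be the language of agent $i$ in generation $t$. Given the past, the agents of generation $t$ receive independent samples. Agent $i$ receives $m$ independent pairs $(x_r,y_r)$, each obtained as follows:
$$\text{draw }x\text{ from }\rho_X,\quad\text{draw }j\text{ with probability }\lambda_{ij},\quad\text{draw }y\text{ from }\mathcal K(f^j_{t-1}(x),\cdot).\tag{A}$$
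The agent then adopts a language
$$f^i_t\in\arg\min_{f\in\mathcal F}\sum_{r=1}^m(f(x_r)-y_r)^2.\tag{B}$$

**Remark 2** The minimizer is determined only at the points $x_r$. We allow any measurable rule for choosing it, and the rule may depend on the history. In particular one may interpolate linearly, so that all learned languages are continuous.

## 4 Statement of the Main Result

The distribution of signals may have atoms and gaps, so we integrate the equation twice. A language $f$ is encoded by the convex function
$$U_f(y)=\int_X(y-f(x))_+\,d\rho_X,\qquad y\in[0,1].$$
Its right derivative at $y<1$ is $\rho_X\{f\le y\}$. Conversely, every convex function on $[0,1]$ with slopes in $[0,1]$ equals $U_f$ plus a constant, for a language $f$ that is unique almost everywhere. The equation becomes
$$U_\tau=c(y)\,(U_{yy})^{1/3},\qquad U_y(\tau,0)=0,\quad U_y(\tau,1)=1,\qquad\text{where }c=\kappa v^{2/3}.\tag{2}$$
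We understand it in the viscosity sense. A $C^2$ function $\varphi$ *touches $U$ from above* (*below*) at $(\tau_0,y_0)$, with $\tau_0>0$, if the restriction of $U-\varphi$ to $\tau\le\tau_0$ has a local maximum (minimum) there.

**Definition 3** A *solution* of (2) is a continuous function $U$ on $[0,\infty)\times[0,1]$, non-decreasing in $\tau$ and convex in $y$ with slopes in $[0,1]$, with the following properties.

(a) If $\varphi$ touches $U$ from above at a point with $0<y_0<1$, then $\varphi_\tau\le c(y_0)(\varphi_{yy})_+^{1/3}$ there.

(b) If $\varphi$ touches $U$ from below at a point with $0<y_0<1$, or with $y_0=0$ and $\varphi_y>0$, or with $y_0=1$ and $\varphi_y<1$, then $\varphi_\tau\ge c(y_0)(\varphi_{yy})_+^{1/3}$ there.

Let $Z$ be the location of the maximum of $W(x)-x^2$, where $W$ is a two-sided Brownian motion. Its law is Chernoff's distribution, and $\mathbf EZ^2=0.26355\ldots$ [Groeneboom and Wellner 2001]. Put
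$$\kappa_0=2^{4/3}\,\mathbf EZ^2=0.6641\ldots,\qquad\theta=\sum_{i,j}\pi_i\lambda_{ij}^2.$$

**Theorem 1** *Let $\Lambda$ be weakly irreducible. There is a constant $\kappa$, depending only on $\Lambda$ and satisfying*
$$\kappa_0\le\kappa\le\kappa_0\Big(1+\min\big\{\tfrac12,\,4\sqrt\theta\big\}\Big),\tag{3}$$
*such that the following holds for every channel.*

**(i)** *For each initial state, (2) has a unique solution with $U(0,\cdot)=U_{f_*}$, where $f_*=\sum_j\pi_jf^j_0$.*

**(ii)** *Let $u(\tau)$ be the language encoded by $U(\tau,\cdot)$. For all $T,\eta>0$ the dynamic (A–B) satisfies*
$$\lim_{m\to\infty}\operatorname{Prob}\Big\{\max_{i\le k}\ \max_{(\ln m)^2\le t\le Tm^{2/3}}d\big(f^i_t,\,u(t/m^{2/3})\big)>\eta\Big\}=0,$$
*uniformly in the initial state and in the rule for choosing minimizers.*

**Remark 3** **(i)** Where $U$ is smooth and $U_{yy}$ and $v$ are positive, $p=U_{yy}$ satisfies the equation of the Introduction in the sense of distributions.

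**(ii)** The number $\theta$ is the chance that two examples heard by a $\pi$-random agent come from the same speaker. If all $\lambda_{ij}=1/k$, then $\theta=1/k$ and $\kappa\to\kappa_0$ as $k\to\infty$. So this kind of change does not slow to a halt in a large society.

The long-run behavior depends on whether some signal can be transmitted without error.

**Theorem 2** **(i)** *Suppose $v>0$ on $[0,1]$, and define $f_\infty$ by*
$$\int_0^{f_\infty(x)}\frac{dy}{v(y)^2}=\rho_X([0,x])\int_0^1\frac{dy}{v(y)^2}.$$
*For each $\eta>0$ there is a $T$ such that, uniformly in the initial state,*
$$\lim_{m\to\infty}\ \sup_{t\ge Tm^{2/3}}\operatorname{Prob}\Big\{\max_i\|f^i_t-f_\infty\|_\infty>\eta\Big\}=0.$$

**(ii)** *Suppose $v$ has a zero. Then, as $\tau\to\infty$, $u(\tau)$ converges to a language that almost everywhere takes values in the zero set of $v$.*

## 5 Proof of Theorem 1

The proof has three ingredients. In §5.1 we show that a generation of learning amounts, up to an error $o(m^{-2/3})$, to adding a Brownian term to the primitive of the language and taking a convex minorant. In §5.2 we iterate this operation on a parabola and show that the parabola sinks at a definite speed. In §5.3 we prove uniqueness for (2). These are combined in §5.4.

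Throughout, $\varepsilon=m^{-1/2}$ and $n=m^{2/3}$. We write $\xi\prec b$ if, for all $\gamma,L>0$, one has $\operatorname{Prob}\{|\xi|>m^\gamma b\}\le m^{-L}$ for large $m$, uniformly in the state, the rule, the agent and the generation. Polynomially many such bounds hold simultaneously and may be added.

### 5.1 One generation of learning

A *potential* is a convex function on $[0,1]$ with slopes in $[0,1]$, that is, a primitive of a language. For a bounded function $H$ on $[0,1]$ let
$$H^*(y)=\sup_{x\in[0,1]}\big(xy-H(x)\big),\qquad y\in[0,1].$$
This transform does not increase uniform distances. The function $H^{**}$ is the largest potential below $H$, and its transform is $H^*$. If $G$ is a primitive of $f$, then $G^*=U_f-G(0)$.

Extend a language $f$ by 0 to the left of $X$ and by 1 to the right. Then $df$ is a probability measure on $[0,1]$. By Fubini's theorem, for any finite signed measure $\mu$,
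$$\int\mu([0,x])\,d(f-\tilde f)(x)=-\int(f-\tilde f)(x-)\,d\mu(x).\tag{4}$$

**Lemma 1** *Let $G,\tilde G$ be primitives of languages $f,\tilde f$.*

**(i)** $\|f-\tilde f\|_2^2=-\int(G-\tilde G)\,d(f-\tilde f)\le2\|G-\tilde G\|_\infty$.

**(ii)** *If $G\le H$ on $[0,1]$ and $G\ge H-\delta$ on the support of $df$, then $\|G-H^{**}\|_\infty\le\delta$.*

**(iii)** *If $H$ is continuous and $G=H^{**}$, then $G=H$ on the support of $df$.*

PROOF. Part (i) is a case of (4). For each $y\in[0,1]$, the function $xy-G(x)$ is maximized at a $y$-quantile of $df$ lying in the support. Under the hypotheses of (ii) this gives $H^*\le G^*\le H^*+\delta$, and (ii) follows. For all but countably many $y$ the maximizer is unique, and these unique maximizers are dense in the support. In (iii), a maximizer of $xy-H(x)$ also maximizes $xy-G(x)$, and $G=H$ there. Continuity finishes the proof. □

Let $\nu$ be the empirical measure of $m$ independent uniform points minus Lebesgue measure.

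**Lemma 2** **(i)** *For a fixed bounded $\psi$, $\ \sup_x|\nu(\psi1_{[0,x]})|\prec\varepsilon\|\psi\|_2+\varepsilon^2$.*

**(ii)** *Simultaneously for all $\psi$ with $|\psi|\le1$ and total variation at most 4, $\ \nu(\psi)\prec\varepsilon\|\psi\|_1^{1/2}+\varepsilon^2$.*

PROOF. Bernstein's inequality on a grid of mesh $1/m$ gives (i). It also gives $\nu(I)\prec\varepsilon|I|^{1/2}+\varepsilon^2$ simultaneously for all intervals $I$. Put $b=\max\{\|\psi\|_1,1/m\}$ and cut $[0,1]$ into $\lceil1/b\rceil$ equal intervals. On each of them, summation by parts gives
$$|\nu(\psi1_I)|\le\big(\inf_I|\psi|+\operatorname{Var}_I\psi\big)\sup_{I'\subset I}|\nu(I')|,$$
where $\operatorname{Var}_I$ is total variation and $I'$ ranges over intervals. The first factors add up to at most 6, and the second is $\prec\varepsilon b^{1/2}$. □

Given the past and the meaning $x$, the signal heard by agent $i$ in generation $t$ has mean $F(x)=\bar f^i_{t-1}(x)$ and variance
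$$s(x)^2=\sum_j\lambda_{ij}\Big(v\big(f^j_{t-1}(x)\big)+\big(f^j_{t-1}(x)-F(x)\big)^2\Big).\tag{5}$$

**Proposition 1** *The dynamic can be realized together with primitives $G^i_t$ of $f^i_t$, with $G^i_0(0)=0$, and two-sided Brownian motions $W^1_t,\dots,W^k_t$, independent of each other and of the generations before $t$, so that*
$$\big\|G^i_t-(\bar G^i_{t-1}+N^i_t)^{**}\big\|_\infty\prec m^{-11/16},\qquad N^i_t(x)=\varepsilon\int_0^xs\,dW^i_t.$$

The point is that $11/16>2/3$.

PROOF. Condition on the past and drop the indices. Order the meanings as $x_1<\dots<x_m$, and put
$$M(x)=\frac1m\sum_{x_r\le x}\big(y_r-F(x_r)\big).$$
Given the meanings, the summands are independent and centered. We generate them by Skorokhod embedding [Hall and Heyde 1980, Theorem A.1]. Their partial sums are then $B(T_r)$, where $B$ is a Brownian motion and the increments $T_r-T_{r-1}$ are independent, with means $s(x_r)^2$ and bounded moments of each order. The conditional law of $B$ is always Wiener measure, so $B$ is independent of the meanings.

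By Rosenthal's inequality and Lemma 2(i), the time $T_r$ corresponding to $x$ differs from $m\int_0^xs^2$ by $\prec m^{1/2}$, uniformly in $x$. Put $N(x)=B(m\int_0^xs^2)/m$. After adjoining independent randomness, $N$ has the form stated. The modulus of continuity of $B$ gives
$$\|M-N\|_\infty\prec m^{-3/4},\qquad\|N\|_\infty\prec\varepsilon.$$

Let $f$ be the chosen minimizer. Put $b_r=f(x_r)$, $b_0=0$ and $b_{m+1}=1$. The Kuhn–Tucker conditions for (B) provide $D_0,\dots,D_m\ge0$ with
$$D_r-D_{r-1}=(y_r-b_r)/m,\qquad D_r(b_{r+1}-b_r)=0.$$
Let $D(x)=D_r$, where $r$ is the number of meanings in $[0,x]$. With $x_0=0$ and $x_{m+1}=1$, each point in the support of $df$ lies in an interval $[x_r,x_{r+1}]$ with $b_r<b_{r+1}$. Hence $D\prec1/m$ uniformly on that support. Define $G(x)=\bar G(0)-D_0+\int_0^xf$. Then
$$G+D=\bar G+M+\Xi,\qquad\text{where }\Xi(x)=\nu\big((F-f)1_{[0,x]}\big).$$
Let $\tilde G=(\bar G+N)^{**}$, with derivative $\tilde f$. By Lemma 1(ii),
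$$\|G-\tilde G\|_\infty\le\|\Xi\|_\infty+\delta,\qquad\delta\prec m^{-3/4}.\tag{6}$$

It remains to bound $\Xi$. Lemma 2(ii) gives $\|\Xi\|_\infty\prec\varepsilon$. Also $\|\tilde G-\bar G\|_\infty\le\|N\|_\infty\prec\varepsilon$. By (6) and Lemma 1(i), the $L^2$ distances between $f$, $\tilde f$ and $F$ are all $\prec m^{-1/4}$.

We improve one of these bounds. Let $\tilde D=\bar G+N-\tilde G$. It is non-negative and vanishes on the support of $d\tilde f$. Insert $G-\tilde G=\tilde D-D+(M-N)+\Xi$ in Lemma 1(i), discard the non-positive terms, and apply (4) to $\Xi$. This gives
$$\|f-\tilde f\|_2^2\le\int D\,df+2\|M-N\|_\infty+|\nu(\psi)|,\qquad\psi(x)=(F-f)(x)\,(f-\tilde f)(x-).$$
Since $\|\psi\|_1\prec m^{-1/2}$, Lemma 2(ii) yields $\|f-\tilde f\|_2\prec m^{-3/8}$. Finally write
$$\Xi(x)=\nu\big((F-\tilde f)1_{[0,x]}\big)+\nu\big((\tilde f-f)1_{[0,x]}\big).$$
The function $\tilde f$ is independent of the meanings, so the first term is $\prec m^{-3/4}$ by Lemma 2(i). The second is $\prec m^{-1/2-3/16}$ by Lemma 2(ii). Now use (6). □

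In particular $\|G^i_t-\bar G^i_{t-1}\|_\infty\prec\varepsilon$. Let $t_0=\lceil(\ln m)^2\rceil$ and $G_*=\sum_j\pi_jG^j_0$. Iterating and using (1), we get
$$\|G^i_t-G^j_t\|_\infty\prec\alpha^t+\varepsilon\quad(t\le m),\qquad\|G^i_{t_0}-G_*\|_\infty\prec\varepsilon.\tag{7}$$

We next show that $U^i_t=(G^i_t)^*$ is affected at $y$ only by the variance of signals near $y$. Call $(J,\sigma_-,\sigma_+)$ *admissible* if $J\subset[0,1]$ is a closed interval with rational endpoints, $0\le\sigma_-<\sigma_+$ are rational, $\sqrt v<\sigma_+$ on $J$, and either $\sigma_-=0$ or $\sqrt v>\sigma_-$ on $J$. Let $\hat s(x)$ be the point of $[\sigma_-,\sigma_+]$ nearest to $s(x)$, and let $\hat s=\sigma_+$ outside $[0,1]$.

**Lemma 3** *For an admissible triple there are functions $\hat N^i_t(x)=\hat N^i_t(0)+\varepsilon\int_0^x\hat s\,dW^i_t$ such that, given the past, $\hat N^i_t(0)$ is centered Gaussian with variance $O(\varepsilon^2)$, and*
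$$\big|U^i_t(y)-(\bar G^i_{t-1}+\hat N^i_t)^*(y)\big|\le\delta_t\qquad\text{for all }y\in J,\ i\le k,\tag{8}$$
*where $\sum_{t\le Tn}\delta_t\prec m^{-1/48}$ for each $T$.*

PROOF. By (5) there is an $\eta>0$ such that $s(x)=\hat s(x)$ whenever $F(x)$ is within $\eta$ of $J$ and of every $f^j_{t-1}(x)$. Let $\xi_-$ be the measure of $\{F<\min J-\eta\}$ and $\xi_+$ the measure of $\{F\le\max J+\eta\}$. Choose $\hat N(0)$ so that $\hat N(\xi_-)=N(\xi_-)$.

By (7), Lemma 1(i) and Chebyshev's inequality, the part of $[\xi_-,\xi_+]$ where $s\ne\hat s$ has measure $\prec\alpha^t+\varepsilon$. Hence $N-\hat N\prec\varepsilon(\alpha^t+\varepsilon)^{1/2}$ uniformly on this interval.

Let $y\in J$. At distance $b$ outside the interval, $xy-\bar G(x)$ is smaller than at the nearest endpoint by at least $\eta b$. Over the same distance $N$ and $\hat N$ change by $\prec\varepsilon\sqrt b+\varepsilon^2$, uniformly in $b$. So restricting the suprema that define $(\bar G+N)^*(y)$ and $(\bar G+\hat N)^*(y)$ to $[\xi_-,\xi_+]$ changes them by $\prec\varepsilon^2$. With Proposition 1 we obtain $\delta_t\prec m^{-11/16}+\varepsilon\alpha^{t/2}$. □

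### 5.2 Iterated convex minorants

Let $\operatorname{conv}$ denote the greatest convex minorant on $\mathbb R$. Let $a>0$ and let $N=(N^i_t)$ be any family of continuous functions that are $o(x^2)$ at infinity. Define $R=R[a,N]$ by
$$R^i_0(x)=ax^2/2,\qquad R^i_t=\operatorname{conv}\big(\bar R^i_{t-1}+N^i_t\big).$$
Put $S_t=\sum_{l\le t}\Lambda^{t-l}N_l$. A sum of convex minorants is a convex minorant of the sum. By induction,
$$R[a+a',N+N']\ge R[a,N]+R[a',N'],\qquad R[ba,bN]=bR[a,N]\quad(b>0),\tag{9}$$
and $R^i_t\le ax^2/2+S^i_t$. When all $N^i_t(0)=0$, the quantity $Y^i_t[a,N]=-R^i_t[a,N](0)$ is therefore non-negative, subadditive and positively homogeneous in $(a,N)$.

Let $W=(W^i_t)$ be independent two-sided Brownian motions. Write $Y^i_t=Y^i_t[1,W]$ and $h_i(t)=\mathbf EY^i_t$. Replacing each $N^i_t$ by $N^i_t(x_0+\cdot)-N^i_t(x_0)$ replaces $R^i_t(x)$ by
$$R^i_t(x_0+x)-ax_0x-ax_0^2/2-S^i_t(x_0).$$
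Together with Brownian scaling this shows that, for $N=bW$ and each $x$,
$$ax^2/2+S^i_t(x)-R^i_t(x)\quad\text{has the law of}\quad b^{4/3}a^{-1/3}\,Y^i_t.\tag{10}$$

**Proposition 2** *There is a $\kappa$ satisfying (3) such that $h_i(t)/t\to\kappa$ for all $i$. Moreover $\|Y^i_t-h_i(t)\|_{L^p}\le C_pt^{3/4}$ for each $p\ge2$.*

PROOF. *Step 1: an integration by parts.* Since $Y^i_1\le\sup_x(-W^i_1(x)-x^2/2)$, it has all moments. So does $Y^i_t$, as one sees by splitting $(1,W)$ into $t$ terms, each with curvature $1/t$ and the noise of one generation. For $R=R[1,W]$ define, using right derivatives,
$$z^i_t(x)=(R^i_t)'(x)-x,\qquad D^i_t=\bar R^i_{t-1}+W^i_t-R^i_t\ge0.$$
These processes are jointly stationary in $x$. By (10) and convexity they have all moments, and $\mathbf Ez^i_t=0$. The gap $D^i_t$ vanishes on the support of the measure $d(x+z^i_t)$.

Let $z$ be such a slope process. Let $Q$ be locally Lipschitz, with $(z,Q,Q')$ stationary and having all moments. Integrate by parts on $(0,1]$. The boundary terms have equal expectations, so
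$$\mathbf E\int_{(0,1]}Q\,d(x+z)=\mathbf EQ-\mathbf E\,zQ'.\tag{11}$$

*Step 2: the first generation.* Let $D_b$ be the gap of $\operatorname{conv}(bx^2/2+W^1_1)$ and let $bx+z_b$ be its slope. This slope, for $b=1$, exceeds $y$ at $x=0$ when the minimizer of $x^2/2+W^1_1(x)-xy$ is negative, up to a null event. That minimizer has the law of $y+2^{2/3}Z$. Hence $\mathbf Ez_1^2=\kappa_0$.

Apply (11) to $z_1$ and $Q=D_1-D_b$, for which $Q'=z_b-z_1$. The left side is non-positive, so $\mathbf EQ\le\frac12(\mathbf Ez_b^2-\mathbf Ez_1^2)$. By scaling this reads
$$(1-b^{-1/3})\,\mathbf ED_1\le\tfrac12(b^{2/3}-1)\,\kappa_0\qquad\text{for all }b>0.$$
The two sides agree at $b=1$, and hence so do their derivatives. Thus $h_i(1)=\mathbf ED_1=\kappa_0$. (For a related identity see [Janson 2013].)

*Step 3: a linear bound.* Fix $i,t$ and write $z=z^i_t$ and $\bar z=\bar z^i_{t-1}$. Let $D^\circ$ and $x+\zeta$ be the gap and the slope of $\operatorname{conv}(x^2/2+W^i_t)$. Put $Q=D^i_t-D^\circ$. The Brownian term cancels, and
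$$Q'=\bar z+\zeta-z,\qquad\mathbf EQ=h_i(t)-(\Lambda h(t-1))_i-\kappa_0.$$
We have $Q\le0$ on the support of $d(x+z)$ and $Q\ge0$ on the support of $d(x+\zeta)$. By (11),
$$\mathbf E\,\zeta Q'\le\mathbf EQ\le\mathbf E\,zQ'.\tag{12}$$
Now $zQ'\le\frac12(\bar z+\zeta)^2-\frac12z^2$, and $\zeta$ is centered and independent of $\bar z$. By convexity of the square, $\tilde h_i(t)=h_i(t)+\frac12\mathbf E(z^i_t)^2$ satisfies $\tilde h(t)\le\Lambda\tilde h(t-1)+\frac32\kappa_0$. Therefore $h_i(t)\le\frac32\kappa_0t$.

*Step 4: existence of the speed.* We claim that, for $0<\beta<1$,
$$\Lambda^lh(t)+h(l)\le h(t+l)\le(1-\beta)^{-1/3}\Lambda^lh(t)+\beta^{-1/3}h(l).\tag{13}$$
For the left inequality, average over the first $t$ generations with the later noise fixed. The average of $R^i_t$ is $x^2/2-h_i(t)$. An average of convex minorants is a convex minorant of the average. By induction on $l$, the average of $R_{t+l}$ lies below $R_l[1,(W_{t+\cdot})]-\Lambda^lh(t)$. Evaluate at 0 and take expectations.

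For the right inequality, split $(1,W)$ into curvature $1-\beta$ with the noise of the first $t$ generations and curvature $\beta$ with the rest. Then use (9) and (10).

By (13), $\pi h(t)$ is superadditive. So $\pi h(t)/t$ has a limit $\kappa$, and $\kappa_0\le\kappa\le\frac32\kappa_0$ by Steps 2 and 3. By (1), $|(\Lambda^lh(t))_i-\pi h(t)|\le C\alpha^lt$. Divide (13) by $t$ and let $t\to\infty$, then $l\to\infty$, then $\beta\to0$. This gives $h_i(t)/t\to\kappa$ for all $i$.

*Step 5: the dependence on $\theta$.* In the notation of Step 3 let $g=z-\zeta=\bar z-Q'$. By (12), $\mathbf EgQ'\ge0$. Also
$$\mathbf Eg^2=\mathbf E\bar z^2-2\mathbf EgQ'-\mathbf EQ'^2,\qquad2\mathbf Eg\zeta=-2\mathbf E\zeta Q'\le2\kappa_0+\tfrac12\mathbf EQ'^2.$$
Restore the agent index. The centered variable $\zeta^j$ is independent of $(g^l,\zeta^l)$ for $l\ne j$. Hence
$$\mathbf E(\bar z^i_t)^2\le\sum_j\lambda_{ij}\mathbf E(g^j)^2+\sum_j\lambda_{ij}^2\big(\kappa_0+2\mathbf Eg^j\zeta^j\big).$$
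Multiply by $\pi_i$ and sum over $i$ and over $t\le t'$. The terms in $\bar z^2$ telescope, $\bar z_0=0$, and $\sum_i\pi_i\lambda_{ij}^2\le\pi_j$. Let $\langle\cdot\rangle$ denote expectation averaged over $t\le t'$ and over agents with weights $\pi$. We obtain
$$2\langle gQ'\rangle+\tfrac12\langle Q'^2\rangle\le3\kappa_0\theta.$$
Both terms on the left are non-negative. By (12),
$$\frac{\pi h(t')}{t'}-\kappa_0=\langle Q\rangle\le\langle\zeta Q'\rangle+\langle gQ'\rangle\le\kappa_0\big(\sqrt{6\theta}+\tfrac32\theta\big)\le4\kappa_0\sqrt\theta.$$
This completes the proof of (3).

*Step 6: concentration.* Write $Y=Y^i_t$. Let $W'$ be $W$ with the noise of one generation resampled, and let $Y'=Y^i_t[1,W']$. For $0<\beta<1/2$,
$$(1,W)=(1-2\beta)(1,W')+\beta(1,2W')+(\beta,W-W').$$
Hence $Y-Y'\le\beta Y^i_t[1,2W']+Y^i_t[\beta,W-W']$. The last term is a convex combination of variables involving a single generation. By (10) and the symmetry of $Y-Y'$,
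$$\|Y-Y'\|_{L^p}\le C_p\big(\beta\|Y\|_{L^p}+\beta^{-1/3}\big).$$
This also bounds the martingale differences obtained by revealing one generation at a time. Take $\beta=t^{-3/4}$. Burkholder's inequality and Step 3 give
$$\|Y-\mathbf EY\|_{L^p}\le C_pt^{-1/4}\|Y-\mathbf EY\|_{L^p}+C_pt^{3/4}.$$
For large $t$ the first term on the right is absorbed by the left side. □

The noise in Lemma 3 depends on the past. Inequality (9) handles this as well.

**Proposition 3** *Let $N^i_t(x)=\varepsilon\int_0^xs^i_t\,dW^i_t$, where $s^i_t$ is determined by the generations before $t$ and takes values in $[\sigma_-,\sigma_+]$, with $0\le\sigma_-<\sigma_+$. Put $w_\pm=\kappa\sigma_\pm^{4/3}a^{-1/3}$. Then*
$$\frac{ax^2}2-w_+\frac tn-o(1)\le R^i_t[a,N](x)\le\frac{ax^2}2-w_-\frac tn+o(1),$$
*where $o(1)$ tends to 0 in probability, uniformly for bounded $x$ and $t/n$.*

PROOF. For fixed $x$ and $t\le Tn$, $S^i_t(x)$ is a sum of conditionally Gaussian martingale differences with variances $O(\varepsilon^2)$. Therefore
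$$S^i_t(x)\prec\varepsilon\sqrt n=m^{-1/6}.\tag{14}$$
Suppose first that $N=\sigma\varepsilon W$ with $\sigma$ constant. Use (10), Proposition 2 with $p=8$, and a union bound over $t$. For each $x$ we get
$$R^i_t(x)=ax^2/2-\kappa\sigma^{4/3}a^{-1/3}t/n+o(1),$$
uniformly in $t\le Tn$. By convexity the estimate passes from fine finite grids to compact sets.

In general, let $W'$ be an independent copy of $W$ and put
$$N^\pm=N\pm\varepsilon\int_0^x\sqrt{\sigma_+^2-s^2}\,dW'.$$
Each of the families $N^\pm$ has the law of $\sigma_+\varepsilon W$. By (9), $R[a,N]\ge\frac12R[a,N^+]+\frac12R[a,N^-]$. This is the lower bound.

If $\sigma_-=0$, the upper bound follows from $R\le ax^2/2+S$, (14) and convexity. Otherwise put $b=a(\sigma_+-\sigma_-)/\sigma_-$. By (9),
$$R[a,N]\le R[a+b,\sigma_+\varepsilon W]-R[b,\sigma_+\varepsilon W-N].$$
The noise in the last term has amplitude in $[0,\sigma_+-\sigma_-]$, so the lower bound applies to it. It remains to note that
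$$\sigma_+^{4/3}(a+b)^{-1/3}-(\sigma_+-\sigma_-)^{4/3}b^{-1/3}=\sigma_-^{4/3}a^{-1/3}.\qquad\square$$

### 5.3 Uniqueness of solutions

**Lemma 4** *If $U$ is a solution and $v(y_*)=0$, then $U(\tau,y_*)=U(0,y_*)$ for all $\tau$.*

PROOF. Let $L$ be a Lipschitz constant of $v$. For small $r$ choose $y_1\in[r,1-r]$ within $r$ of $y_*$, and put
$$\varphi=U(0,y_*)+3\sqrt{(y-y_1)^2+r^2}+w\tau,\qquad w>\kappa(6L^2r)^{1/3}.$$
Then $U\le\varphi$ at $\tau=0$. Since $\varphi_y<0$ at $y=0$ and $\varphi_y>1$ at $y=1$, a positive maximum of $U-\varphi$ on $[0,T]\times[0,1]$ would have $0<y<1$. But $v^2\varphi_{yy}\le6L^2r$, so this contradicts (a). Thus $U\le\varphi$. Let $r,w\to0$ and recall that $U$ is non-decreasing in $\tau$. □

In what follows $\chi(y)=(y-\frac12)^2$.

**Proposition 4** *Two solutions with $U\le\tilde U$ at $\tau=0$ satisfy $U\le\tilde U$ for all $\tau$. Consequently the uniform distance between two solutions never exceeds its initial value.*

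PROOF. Suppose not. Then $U(\tau,y)>\tilde U(b\tau,y)$ for some $b>1$, some $y$ and some $\tau$. Fix $T>\tau$ and put
$$u_1=U(\tau,y)-\tfrac12y^2-\beta\chi(y),\qquad u_2=\tilde U(b\tau,y)-\tfrac12y^2+\beta\chi(y),$$
$$\Psi(\tau,y,y')=u_1(\tau,y)-u_2(\tau,y')-\frac{(y-y')^2}{2\eta}-\frac\gamma{T-\tau}.$$
Choose $\gamma>0$ and then $\beta>0$ so small that $\Psi$ is positive at some point with $y=y'$, and that $(4\beta)^{1/3}\max c<\gamma/T^2$.

Along a sequence $\eta\to0$, maximizers $(\tau,y,y')$ of $\Psi$ converge to a point $(\tau_*,y_*,y_*)$ with $U(\tau_*,y_*)>\tilde U(b\tau_*,y_*)$. Hence $\tau_*>0$, and $c(y_*)>0$ by Lemma 4. For small $\eta$ we therefore have $\tau>0$ and $c(y)\le b\,c(y')$.

The slopes with which $U$ and $\tilde U$ are tested at the maximizer are
$$p=y+\frac{y-y'}\eta+\beta\chi'(y),\qquad p'=y'+\frac{y-y'}\eta-\beta\chi'(y').$$
If $y=0$ then $p<0$, and if $y=1$ then $p>1$. Both are impossible at a maximum, since the slopes of $U$ lie in $[0,1]$. If $y'=0$ then $p'>0$, and if $y'=1$ then $p'<1$. So (a) and (b) apply, and they pass to parabolic jets and their limits.

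We use the parabolic theorem on sums [Crandall, Ishii, and Lions 1992, Theorem 8.3]. At such a maximum it provides a limiting superjet of $u_1$ and a limiting subjet of $u_2$, both with slope $(y-y')/\eta$, whose time derivatives differ by $\gamma/(T-\tau)^2$ and whose second derivatives satisfy $A_1\le A_2$. Its hypothesis is that time derivatives in nearby superjets of $u_1$ and $-u_2$ are bounded above when the other entries are bounded. This holds by (a) and by the monotonicity of $\tilde U$ in $\tau$. In terms of $U$ and $\tilde U$ we obtain numbers with
$$q-bq'\ge\gamma/T^2,\qquad A\le A'+4\beta,\qquad q\le c(y)A_+^{1/3},\qquad q'\ge c(y')(A')_+^{1/3}.$$
The last three inequalities give $q-bq'\le c(y)(4\beta)^{1/3}<\gamma/T^2$, a contradiction. The second assertion follows because adding a constant preserves solutions. □

### 5.4 Proof of Theorem 1

Take any sequence $m\to\infty$, with any initial states and rules, and realize all the processes on one probability space. Put $t(\tau)=t_0+\lfloor n\tau\rfloor$. Passing to a subsequence, we may assume that $G_*$ converges uniformly.

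Consider an admissible triple, a rational $a>0$ and a rational $\tau_1\ge0$. Let $P$ be a parabola with $P''=a$. Define the *reference process* by $R^i_{t(\tau_1)}=P$ and $R^i_t=\operatorname{conv}(\bar R^i_{t-1}+\hat N^i_t)$ for later $t$. Adding affine functions commutes with $\operatorname{conv}$, and the constants $\hat N^i_t(0)$ contribute $o(1)$ as in (14). So Proposition 3 gives
$$P-w_+(\tau-\tau_1)-o(1)\le R^i_{t(\tau)}\le P-w_-(\tau-\tau_1)+o(1)\tag{15}$$
locally uniformly in $x$ and $\tau\ge\tau_1$, with the same error for all such $P$.

There are countably many choices of these parameters. Along a further subsequence, the following therefore tend to zero almost surely, for every choice and uniformly for bounded $\tau$:

- the errors in (15) and the distances in (7) for $t\ge t_0$;
- $\sum\delta_t$ and $\sup_{[0,1]}|\hat N^i_t|$;
- the sums (14) formed from $\hat N$ after generation $t(\tau_1)$, at each rational $x$.

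Fix such an outcome. The rest of the argument is deterministic.

*Step 1: compactness.* Use a triple with $J=[0,1]$ and $\sigma_-=0$. Then (8) says that $G^i_t$ is within $\delta_t$ of $(\bar G^i_{t-1}+\hat N^i_t)^{**}$. In particular $G^i_t\le\bar G^i_{t-1}+\hat N^i_t+\delta_t$. Iterating, and using that potentials are 1-Lipschitz, we get
$$G^i_{t(\tau)}\le G^1_{t(\tau_1)}+o(1)\qquad(\tau\ge\tau_1).$$

For a lower bound let $a$ be small, $P=ax^2/2$ and $\tau-\tau_1\le a^2$. By (15), $R^i_{t(\tau)}=O(a)$ on $[-1,2]$ for large $m$. So its slopes on $[0,1]$ are at most $C_1a$ in absolute value. Given $x_*\in[0,1]$, tilt and lower a supporting line of $G^1_{t(\tau_1)}$ at $x_*$ by $O(a)$. We obtain an affine function $\ell$ with slope in $[C_1a,1-C_1a]$ such that $\ell+P\le G^j_{t(\tau_1)}$ on $[0,1]$ for all $j$. Each $\ell+R^i_t$ is a potential, so induction gives $\ell+R^i_t\le G^i_t+\sum\delta_l$. Evaluating at $x_*$,
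$$G^i_{t(\tau)}\ge G^1_{t(\tau_1)}-Ca-o(1)\qquad(0\le\tau-\tau_1\le a^2).$$

By the Arzelà–Ascoli argument, every subsequence has a further one along which all $G^i_{t(\tau)}(x)$ converge locally uniformly to one continuous function $G(\tau,x)$, non-increasing in $\tau$. Then $U^i_{t(\tau)}$ converges to $U(\tau,\cdot)=G(\tau,\cdot)^*$, and $U(0,\cdot)=\lim U_{f_*}$ by (7).

We show that $U$ satisfies (a) and (b). By Taylor's formula, after arbitrarily small changes of $q$ and $A$, it suffices to consider
$$\varphi=U_0+q(\tau-\tau_0)+x_0(y-y_0)+\tfrac A2(y-y_0)^2,\qquad U_0=U(\tau_0,y_0).$$
We start the reference process at a rational time $\tau_1=\tau_0-\Delta$ from
$$P(x)=-U_0+q\Delta+xy_0+\tfrac a2(x-x_0)^2.$$
The Legendre transform of $P$ on $\mathbb R$ is
$$P^\sharp(y)=U_0-q\Delta+x_0(y-y_0)+\tfrac1{2a}(y-y_0)^2.$$
The small number $\Delta>0$ is chosen last, and only generations from $t(\tau_1)$ to $t(\tau_0)$ are considered. By (15) and convexity, on compact sets the slopes of $R^i_t$ are within $O(\sqrt\Delta)+o(1)$ of $P'$.

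*Step 2: property (a).* Suppose $U\le\varphi$ for $y\in I=[y_0-r,y_0+r]\subset(0,1)$ and $\tau\le\tau_0$ near $\tau_0$. By convexity $A\ge0$. Choose rationals $a>0$ and $\sigma_+$ with $1/a>A$ and $\sigma_+>\sqrt{v(y_0)}$. After shrinking $r$, there is an admissible triple $(J,0,\sigma_+)$ with $I\subset J$. Let $V^i_t$ be the Legendre transform of $R^i_t$ on $\mathbb R$. By (15),
$$P^\sharp-o(1)\le V^i_t\le P^\sharp+w_+\Delta+o(1)\qquad\text{on }I.$$
We prove by induction that
$$U^i_t\le V^i_t+e_t\quad\text{on }I\text{ for all }i,\qquad e_t=e_{t-1}+\delta_t.\tag{16}$$
This holds at generation $t(\tau_1)$ with some $e_{t(\tau_1)}\ge0$ that is $o(1)$. For $r/4\le|y-y_0|\le r$ we have
$$U\le P^\sharp+|q|\Delta-(1/a-A)r^2/32.$$
So for small $\Delta$ and large $m$, (16) holds at these points in every generation.

Now let $|y-y_0|<r/4$ and assume (16) at $t-1$. The line $\ell(x)=xy-V^i_t(y)$ lies below $\bar R^i_{t-1}+\hat N^i_t$. By the induction hypothesis, every affine minorant of $R^j_{t-1}$ with slope in $I$ lies below $G^j_{t-1}+e_{t-1}$ on $[0,1]$. Let $K=[x_-,x_+]$, where $x_\pm=x_0\pm r/(2a)$. The slopes of $R^j_{t-1}$ on $K$ lie in $I$, so $R^j_{t-1}\le G^j_{t-1}+e_{t-1}$ on $K\cap[0,1]$. On that set, therefore,
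$$\ell\le\bar G^i_{t-1}+\hat N^i_t+e_{t-1}.\tag{17}$$
Since $P'(x_+)-y\ge r/4$, we also have
$$\ell(x_+)\le x_+y-P^\sharp(y)+o(1)\le P(x_+)-\frac{r^2}{32a}+o(1).$$
A supporting line of $R^j_{t-1}$ at $x_+$ has slope in $I$ and greater than $y$. For small $\Delta$ it exceeds $\ell$ by at least $r^2/(64a)$ to the right of $x_+$. The same holds to the left of $x_-$. As $\hat N^i_t=o(1)$ on $[0,1]$, (17) holds on all of $[0,1]$. This says $(\bar G^i_{t-1}+\hat N^i_t)^*(y)\le V^i_t(y)+e_{t-1}$, and (8) completes the induction.

Evaluate (16) at $t(\tau_0)$ and $y_0$, and let $m\to\infty$. We get $U_0\le U_0-q\Delta+w_+\Delta$, that is, $q\le\kappa\sigma_+^{4/3}a^{-1/3}$. Letting $1/a\downarrow A$ and $\sigma_+\downarrow\sqrt{v(y_0)}$ proves (a).

*Step 3: property (b).* Suppose $U\ge\varphi$ for $y\in I=[y_0-r,y_0+r]\cap[0,1]$ and $\tau\le\tau_0$ near $\tau_0$. Monotonicity in $\tau$ gives $q\ge0$. So we may assume $A>0$ and $v(y_0)>0$. The slopes of $U$ lie in $[0,1]$ and $A>0$, so $x_0<1$ if $y_0<1$, and $x_0>0$ if $y_0>0$. With the boundary conditions in (b), we have $0<x_0<1$ in all cases. Choose rationals $a>1/A$ and $0<\sigma_-<\sqrt{v(y_0)}$. After shrinking $r$, there is an admissible triple $(J,\sigma_-,\sigma_+)$ with $I\subset J$.

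The concave function $x_0y-U(\tau_0,y)$ has $y_0$ as its only maximizer. Hence there is an interval $K=[x_0-r',x_0+r']\subset(0,1)$ with the following property. For $x\in K$, $\tau$ near $\tau_0$ and $m$ large, all maximizers of $xy-U(\tau,y)$ and of $xy-U^i_{t(\tau)}(y)$ lie in $I$. For such $x$ and $\tau\le\tau_0$,
$$G(\tau,x)\le-U_0-q(\tau-\tau_0)+xy_0+\tfrac1{2A}(x-x_0)^2.\tag{18}$$
We prove by induction that $G^i_t\le R^i_t+e_t$ on $K$ for all $i$, with $e_t$ as before. By (18) this holds at generation $t(\tau_1)$. By (15) and (18) it holds in every generation for $r'/2\le|x-x_0|\le r'$, provided $(q+w_+)\Delta<(a-1/A)r'^2/8$.

Let $|x-x_0|<r'/2$, and let $\ell$ be a supporting line of $G^i_t$ at $x$. Its slope lies in $I$. By (8) and the induction hypothesis,
$$\ell\le\bar G^i_{t-1}+\hat N^i_t+\delta_t\le\bar R^i_{t-1}+\hat N^i_t+e_t\qquad\text{on }K.$$
There are points $x'\le x\le x''$ at which $R^i_t=\bar R^i_{t-1}+\hat N^i_t$ and between which $R^i_t$ is affine. The slopes of $R^i_t$ are close to $P'$, so $x''-x'=O(\sqrt\Delta)+o(1)$ and both points lie in $K$. Interpolating between them gives $G^i_t(x)=\ell(x)\le R^i_t(x)+e_t$.

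Evaluate at $t(\tau_0)$ and $x_0$, where $G(\tau_0,x_0)=x_0y_0-U_0$. By (15) we get $0\le q\Delta-w_-\Delta$. Letting $a\downarrow1/A$ and $\sigma_-\uparrow\sqrt{v(y_0)}$ proves (b).

*Step 4: conclusion.* Every limit $U$ is a solution. Taking the initial state independent of $m$ gives existence, and Proposition 4 gives uniqueness. This proves (i).

In general, uniqueness shows that $U^i_{t(\tau)}$ converges almost surely along the subsequence chosen before Step 1. By Proposition 4, the solutions with initial values $U_{f_*}$ converge to the same limit. Since $t_0/n\to0$, Lemma 1(i) shows that the maximum in (ii) tends to zero almost surely along this subsequence. The sequence of sample sizes, states and rules was arbitrary, so (ii) follows. □

## 6 On the limiting language

PROOF OF THEOREM 2. **(i)** Let $U_\infty=U_{f_\infty}$. Then $p_\infty=U_\infty''$ is proportional to $v^{-2}$, so $c_\infty=c\,p_\infty^{1/3}$ is a constant. Put
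$$H=U-U_\infty-c_\infty\tau,\qquad b(y)=\frac{c_\infty}{3p_\infty(y)}.$$
The function $H$ is 1-Lipschitz in $y$. We show that its oscillation in $y$ tends to zero, uniformly over all solutions.

First, $\min_yH$ is non-decreasing. Indeed, by (b), the function $U_\infty+c_\infty\tau-\beta\chi-\beta'\tau$ cannot touch $U$ from below when $0<\beta\ll\beta'$.

Second, let $\psi$ be smooth, with $\psi_\tau\ge b\psi_{yy}$ and $\psi_y(\tau,0)\le0\le\psi_y(\tau,1)$. If $H\le\psi$ at some time, then $H\le\psi$ at all later times. To see this, apply (a) to $U_\infty+c_\infty\tau+\psi+\beta\chi+\beta'\tau$, which cannot touch from above at $y=0$ or $y=1$. Use the inequality $c\,(p_\infty+A)^{1/3}\le c_\infty+bA$, valid for $A\ge-p_\infty$. In particular, $\max_yH$ is non-increasing.

Suppose the oscillation at time $\tau_1$ is at least $\eta$. Let $H_1$ be the maximum at that time and $y_1$ a minimizer. Then $H(\tau_1,y)\le H_1-\eta/2$ for $|y-y_1|\le\eta/2$. Put $b_0=\min b$ and $L=\max b/(2b_0)$. The function
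$$\Gamma(s,y)=s^{-L}\exp\Big(-\frac{(y-y_1)^2}{4b_0s}\Big)$$
satisfies $\Gamma_s\le b\Gamma_{yy}$. So we may take
$$\psi=H_1+\frac\eta2\Big(e^{-\eta^2/(16b_0s_0)}-s_0^L\,\Gamma(s_0+\tau-\tau_1,y)\Big).$$
For small $s_0$, the expression in parentheses is negative on all of $[0,1]$ at time $\tau_1+1$. Thus the oscillation falls in unit time by a positive amount that depends on $\eta$ but not on the solution. It is at most 1 initially, so it tends to zero uniformly.

By Lemma 1(i), $d(u(\tau),f_\infty)\to0$ uniformly in the initial state. Since $f_\infty$ is continuous and onto $[0,1]$, a language close to it in $L^2$ is uniformly close to it. Choose $T$ large. For $t\ge Tn$, condition on the history up to generation $t-\lfloor Tn\rfloor$ and apply Theorem 1, which is uniform in the state and the rule.

**(ii)** By Lemma 4, $U$ is bounded. So it increases uniformly to a convex function $U_\infty$, and $u(\tau)$ converges by Lemma 1(i). Suppose the limiting distribution of signals gives mass to $\{v>0\}$. Then either $U_\infty$ fails to be affine on some closed interval where $v>0$, or $v(0)>0$ and $U_\infty'(0)>0$, or $v(1)>0$ and $U'_\infty(1)<1$.

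In each case there is a parabola $\varphi$ with $\varphi''>0$ such that $U_\infty-\varphi$ has a strict local minimum at a point $y_0$ where $v(y_0)>0$ and the side conditions of (b) hold. Minimize $U-\varphi-\beta\tau$ over $\tau\in[T,T+1]$ and $y$ near $y_0$. For large $T$ the minimizer $(\tau,y)$ is close to $(T+1,y_0)$. Then (b) gives $\beta\ge c(y)(\varphi'')^{1/3}$, which is false for small $\beta>0$. □

## 7 The examples revisited

### 7.1 Graded signals

In Example 1 the variance is constant, and Theorem 2 gives
$$f_\infty(x)=\rho_X([0,x]).$$
This language uses all signals equally often and makes its finest distinctions among the most frequent meanings. It is the code of maximal entropy which [Laughlin 1981] proposed as a design principle for sensory neurons. Here it arises from imitation alone, even if the first generation uses one signal for every meaning.

**Remark 4** **(i)** Cucker, Smale and Zhou remark that with bounded $m$ a shared language eventually disintegrates. Theorem 2(i) shows that such episodes are rare. For large fixed $m$, at each late generation, all agents are close to $f_\infty$ with high probability.

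**(ii)** For uniform meanings and a smooth teacher $f$ with positive derivative, the mean squared error of one learner is asymptotically proportional to $m^{-2/3}\int(f')^{2/3}$ [Durot 2007]. By Hölder's inequality, $f_\infty$ maximizes this integral. In this sense the society moves to the language that is hardest to learn.

### 7.2 The emergence of words

In Example 2 the convergence of Theorem 2(ii) takes finite time. Let $f_{\rm cat}$ be the language with values in $\{\omega_0,\dots,\omega_l\}$ in which each word has the same overall frequency as in the speech of a speaker of $f_*$.

**Proposition 5** *In Example 2, $u(\tau)=f_{\rm cat}$ for all $\tau\ge3/(4\kappa)$. Hence, for every weakly irreducible society and all $\eta>0$ and $T>1.13$, with probability tending to 1 as $m\to\infty$,*
$$d(f^i_t,f_{\rm cat})\le\eta\qquad\text{for all }i\text{ and all }1.13\,m^{2/3}\le t\le Tm^{2/3}.$$

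PROOF. Consider the interval between two adjacent words, of length $b$. By Lemma 4, $U$ is constant in time at its endpoints. Let $\ell$ be the chord between these two values. Convexity gives $U\le\ell$.

The measure $U_{yy}(0,\cdot)$ has mass at most 1, and the Green function of the interval at $(y,y')$ is at most $v(y)/b$. So $U(0,\cdot)\ge\ell-v/b$. For $\tau_*>3/(4\kappa)$ put
$$\varphi=\ell-(1-\tau/\tau_*)^{3/2}\,v/b.$$
Inside the interval $v''=-2$ and $0<v\le b^2/4$. Hence, for $\tau<\tau_*$,
$$\frac{\varphi_\tau}{c\,(\varphi_{yy})^{1/3}}=\frac3{2\kappa\tau_*}\Big(\frac v{2b^2}\Big)^{1/3}\le\frac3{4\kappa\tau_*}<1.$$
By (b), $U-\varphi$ cannot have a negative minimum before time $\tau_*$. So $U\ge\varphi$, and $U=\ell$ from time $\tau_*$ on.

Thus for $\tau\ge3/(4\kappa)$, $U(\tau,\cdot)$ is the piecewise linear interpolant of $U_{f_*}$ at the words. For each word $\omega$, the function $(\omega-y)_+$ is affine between adjacent words. Its mean is therefore unchanged when $y$ is replaced by the word spoken for $y$. So the interpolant is $U_{f_{\rm cat}}$. Finally, $3/(4\kappa_0)<1.13$. □

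For instance, suppose there are two words and the first generation chooses between them by tossing a fair coin. After $1.13\,m^{2/3}$ generations the society uses one word below the median meaning and the other above it, up to an error that vanishes with $m$. The order $m^{2/3}$ is exact, because $u$ is continuous at $\tau=0$.

### 7.3 A final remark on convexity

Cucker, Smale and Zhou close by observing that passing to probabilities of words may produce languages that communicate nothing. They suggest rounding to the most probable word after a learning phase. Proposition 5 shows that for monotone languages the least squares dynamic returns to words by itself. Unlike rounding, it preserves the frequency of each word.

Our results are for a fixed society and a one-dimensional space of meanings. When $v$ has zeros they do not describe times much longer than $m^{2/3}$, over which the boundaries between words may wander. We also do not know a closed form for $\kappa$, even for a single agent.
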